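\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\xs}{x^{\star}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Safe}{Safe}

\title{Decentralized Optimization under Silent Node Failures: Accelerated Rates and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Decentralized Optimization under Silent Node Failures}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A network of $n$ nodes minimizes a sum of smooth strongly convex functions with condition number $\kappa$. Nodes leave permanently, and the survivors still want the minimizer of the original sum. Kuruzov and Murzina bounded the error when every leaving node sends a summary of its function and at most $n/(\kappa-1)$ nodes leave. We give a method that needs no such message and allows any number of departures at any times. After $T$ rounds its error is at most a constant times the average of $\varepsilon(\min\{t_m,T\})$ over the first $\lfloor n/(\kappa-1)\rfloor+1$ departure times $t_m$. Let $1/\chi$ be the spectral gap. If departures only delete nodes, or are $\sqrt\chi$ rounds apart, then after one mixing time $\varepsilon(t)$ decays like $e^{-ct/\sqrt{\kappa\chi}}$; the earlier rate was $e^{-ct/(\kappa\chi^2)}$. Up to absolute constants and this initial delay, the bound is optimal for every departure schedule among deterministic first-order methods, including those that know the schedule and send farewell messages of unlimited length.
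\end{abstract}

\section*{Introduction}

Each of $n$ nodes in a network holds a private function $f_j$, and together they want to find
\begin{equation}\label{eq:problem}
\xs=\argmin_x F(x),\qquad F(x)=\sum_{j=1}^n f_j(x).
\end{equation}
Let every $f_j$ be $\mu$-strongly convex and $L$-smooth, put $\kappa=L/\mu$, and let the network have spectral gap $1/\chi$. On a fixed graph, each constant-factor gain in accuracy costs $\Theta(\sqrt{\kappa\chi})$ rounds in the worst case \cite{scaman,kovalev20}. If the edges may change arbitrarily, it costs $\Theta(\chi\sqrt\kappa)$ rounds \cite{kovalev21,lilin}. In this paper the nodes themselves disappear, at rounds $t_1\le\dots\le t_k$, and we ask how close the survivors can get to $\xs$.

\textbf{The cost of a departure.}
Minimizing only the surviving functions leaves an error of up to $k\zeta/((n-k)\mu)$, where $\zeta$ bounds $\norm{\nabla f_j(\xs)}$. Kuruzov and Murzina \cite{km} showed that late departures cost much less. In their method, Legacy-GT, a leaving node gives a neighbor a quadratic model of its function. Their main theorem assumes $k(\kappa-1)\le n$. For departures that are $\Omega(\hat\kappa\chi^2)$ rounds apart, it bounds the limit error by a constant times
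\begin{equation}\label{eq:km}
\frac{\kappa-1}{n}\min\Big\{\sqrt n\,\bar R\,e^{-ct_1/(\hat\kappa\chi^2)},\ \ k\Big(\frac\zeta\mu+\bar R\,e^{-t_1/\kappa}\Big)\Big\}.
\end{equation}
Here $\bar R$ measures the initial error, and $\hat\kappa\ge\kappa$ grows with the number of models that one node inherits. For crashes they suggest periodic checkpoints with a partner node. Their lower bound treats one departure that is remembered through one gradient, and they leave open the case of memories that depend on the whole trajectory.

Work on open networks mostly follows the optimum of the nodes that are currently present \cite{hr,hsieh}. From that viewpoint it is a defect of gradient tracking (GT) that a departure breaks its zero-sum invariant \cite{vanscoy}, and self-healing methods are designed to remove the effect \cite{ridgley}. Su and Vaidya \cite{su} allow crashes and reach a minimizer of a sum in which the crashed agents have unspecified weights in $[0,1]$. In federated learning a server can store the last gradient of each absent client \cite{mifa}, but our nodes have no server. To our knowledge, \eqref{eq:km} is the best previous guarantee for our problem.

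Several of our tools were developed for fixed node sets. The inner solver is a variant of the accelerated GT of Qu and Li \cite{quli}. Like Li and Lin \cite{lilin}, we analyze it as an inexact accelerated method \cite{devolder}. Running Nesterov's method on the links that have not yet failed is due to Metelev et al.\ \cite{metelev}. Dvinskikh et al.\ \cite{wave} restart accelerated gossip in windows and obtain the consensus time $\sqrt\chi+\chi/\Delta$ for detected changes that are $\Delta$ rounds apart. What has to be added here is control of the error caused by nodes that vanish together with their state.

\textbf{Our approach: a ledger that outlives its nodes.}
We use the broken invariant as memory. Suppose that the nodes hold vectors $s_j\approx\nabla f_j(\xs)$ with $\sum_js_j=0$; we call them the \emph{ledger}. If a set $J$ of nodes vanishes, then
\begin{equation}\label{eq:memory}
\sum_{j\notin J}\big(f_j(x)-\inner{s_j}{x}\big)=\sum_{j\notin J}f_j(x)+\sum_{j\in J}\inner{s_j}{x}.
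\end{equation}
So the survivors already own a linear model of the missing functions, without knowing $J$. Three further ingredients lead to a sharp bound.
\emph{(i)~A disposable copy.} The accelerated solver works on a copy of the ledger. Departures can damage this copy in proportion to $\sqrt{k\kappa/n}$, so it is discarded after each stage.
\emph{(ii)~A protected update.} The ledger itself is updated by an averaging routine in which the damage is only proportional to $k\kappa/n$.
\emph{(iii)~A shrinking trust region.} The output moves less in each stage, which keeps it accurate however many nodes leave later.
Table~\ref{tab:compare} shows the outcome.

\begin{table}
\caption{Limit error up to constant factors, for $\kappa\ge3$ and $K=\lfloor n/(\kappa-1)\rfloor+1$. The first row is the first branch of \eqref{eq:km}. The second row is stated for departures that only delete nodes or are $\sqrt\chi$ rounds apart; $\tmix=O(\chi\ln 2n)$.}
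\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|l|l|}
\hline
Method & Farewell & $k$ & Limit error & Source\\
\hline
Legacy-GT & 3 vectors & $<K$ & $\frac{\kappa}{\sqrt n}\bar R\,e^{-ct_1/(\hat\kappa\chi^2)}$ & \cite{km}\\
\textbf{Ledger-GT} & none & any & $\frac RK\sum_{m\le K}e^{-c(t_m-\tmix)_+/\sqrt{\kappa\chi}}$ & Thm.~\ref{thm:main}\\
lower bound & unlimited & any & $\frac RK\sum_{m\le K}e^{-Ct_m/\sqrt{\kappa\chi}}$ & Thm.~\ref{thm:lower}\\
\hline
\end{tabular}
\end{table}

\textbf{Our Contribution.}
Theorem~\ref{thm:main} improves the main theorem of \cite{km} in its hypotheses and in its rate. It needs no farewell message, no checkpoint and no bound on $k$, and departures may be simultaneous. The time scale $\hat\kappa\chi^2$ becomes $\sqrt{\kappa\chi}$ under the spacing assumed in \eqref{eq:km}, and at most $\chi\sqrt\kappa$ with no spacing at all. Theorem~\ref{thm:lower} gives a lower bound of the same form for every schedule, with no restriction on what is remembered about a departed node.

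\section{Problem Statement and Assumptions}\label{sec:setup}

We write $a\wedge b=\min\{a,b\}$ and $a_+=\max\{a,0\}$. The letters $C,c$ denote positive absolute constants whose values may change from line to line. The variable $x$ lies in $\R^d$ or in $\ell_2$, and $n\ge2$.

\begin{assumption}[Functions]\label{as:fun}
Every $f_j$ is $\mu$-strongly convex and $L$-smooth, and $\kappa=L/\mu\ge3$. All nodes start at the same point $x^0$, and
\[
F(x^0)-F(\xs)\le\tfrac{n\mu}{2}R^2,\qquad \max_j\norm{\nabla f_j(\xs)}\le\zeta\le LR .
\]
\end{assumption}
The conditions $\kappa\ge3$ and $\zeta\le LR$ can always be met by increasing $L$ and $R$. Put
\begin{equation}\label{eq:K}
K=\Big\lfloor\frac{n}{\kappa-1}\Big\rfloor+1,\qquad\text{so that}\quad K-1\le\frac n2\quad\text{and}\quad\frac{\kappa(K-1)}{n}\le\frac32 .
\end{equation}
The hypothesis $k(\kappa-1)\le n$ of \cite{km} says exactly that $k<K$.

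\begin{assumption}[Network and departures]\label{as:net}
A total of $k<n$ nodes leave, at the ends of rounds $0\le t_1\le\dots\le t_k$, and $t_m=\infty$ for $m>k$. Let $V^t$ be the set of nodes that take part in round $t$, with $V^0=\{1,\dots,n\}$. In round $t\ge1$ the edges have weights $w^t_{ij}=w^t_{ji}\ge0$ with $\sum_{i\ne j}w^t_{ij}\le1$, and each node knows the weights of its own edges. For some $\chi\ge1$, all $1\le t\le t_K$ and all vectors $(v_j)_{j\in V^t}$ with mean $\bar v$,
\begin{equation}\label{eq:gap}
\sum_{\{i,j\}\subseteq V^t}w^t_{ij}\norm{v_i-v_j}^2\ge\frac1\chi\sum_{j\in V^t}\norm{v_j-\bar v}^2 .
\end{equation}
\end{assumption}
A leaving node gives no warning, and its edges simply have weight zero from then on. After round $t_K$ the network may even be disconnected.

A \emph{window} is a block of consecutive rounds. We call it \emph{calm} if the weights between the nodes present in its last round are constant throughout the window.

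\begin{assumption}[Rewiring]\label{as:calm}
For some integer $1\le h\le\sqrt\chi$, at least one of any two adjacent windows of length $h$ within rounds $1,\dots,t_K$ is calm. We put $\tau=\chi/h$.
\end{assumption}
This assumption only defines the parameter $\tau$, since it always holds with $h=1$ and $\tau=\chi$. If departures only delete nodes and their edges, every window is calm, and $\tau\le2\sqrt\chi$ is possible for every schedule. In the model of \cite{km} the graph may be rewired at each departure and is otherwise fixed. If distinct departure rounds are then at least $\Delta$ apart, any $h\le(\Delta/2)\wedge\sqrt\chi$ works, which gives $\tau=O(\sqrt\chi+\chi/\Delta)$.

The nodes know $n,\mu,L,R,\zeta,\chi,h$. They do not know $k$ or the schedule.

\section{The Algorithm}\label{sec:algo}

\subsection{Averaging while nodes disappear}

For a family $v=(v_j)_{j\in V}$ with mean $\bar v=\avg_Vv$, define
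\[
|v|=\Big(\frac1n\sum_{j\in V}\norm{v_j-\bar v}^2\Big)^{1/2},\qquad \diam v=\max_{i,j\in V}\norm{v_i-v_j}.
\]
One window of gossip starts from $\mathsf x_0=\mathsf z_0=v$, computes for $i=1,\dots,h$
\begin{equation}\label{eq:window}
\mathsf y_i=\tfrac{(i-1)\mathsf x_{i-1}+2\mathsf z_{i-1}}{i+1},\qquad
\mathsf z_i=\mathsf z_{i-1}-\tfrac i4\mathcal L_i\mathsf y_i,\qquad
\mathsf x_i=\tfrac{(i-1)\mathsf x_{i-1}+2\mathsf z_i}{i+1},
\end{equation}
and returns $\mathsf x_h$. Here $(\mathcal L_iv)_j=\sum_l\underline w_{jl}(v_j-v_l)$, where $\underline w_{jl}$ is the smallest weight of the pair $\{j,l\}$ in the first $i$ rounds of the window. For $0<\delta\le\frac12$, let $\Mix_h(v,\delta)$ be the result of $2\lceil512\chi h^{-2}\ln\frac1\delta\rceil$ consecutive windows. This takes $O(\tau\ln\frac1\delta)$ rounds. The routine $\Mix_1$ is ordinary lazy gossip. The protected routine runs it first:
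\[
\Safe(v,\delta)=\Mix_h\big(\Mix_1(v,(2n)^{-1/2}),\ \delta\big).
\]
It takes $O(\chi\ln2n+\tau\ln\frac1\delta)$ rounds.

\begin{lemma}[Averaging; proof in App.~\ref{app:avg}]\label{lem:avg}
Consider a call that ends by round $t_K$ and during which $\pi n$ nodes are lost. Let $v'$ be its output on the remaining nodes.
\begin{itemize}
\item[(i)] If $v'=\Mix_h(v,\delta)$, then $|v'|\le\delta|v|$ and $\norm{\bar v'-\bar v}\le2\sqrt\pi\,|v|$.
\item[(ii)] If $v'=\Safe(v,\delta)$, then $\diam v'\le\delta|v|$ and $\norm{\bar v'-\bar v}\le\min\{3|v|,\,2\pi\diam v\}$.
\end{itemize}
\end{lemma}

\subsection{Ledger Gradient Tracking}

Algorithm~\ref{alg:main} runs in stages of equal length. Node $j$ keeps an anchor $a_j$, a ledger entry $s_j$ and an output $\hat x_j$. The parameters are
\begin{gather*}
\alpha=\frac1{2L},\qquad\theta=\frac1{\sqrt{2\kappa}},\qquad q=\exp\Big(-1-\frac{\chi\ln2n}{\tau\sqrt\kappa}\Big),\\
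\delta=\frac q{8\sqrt\kappa},\qquad N=\Big\lceil C_1\sqrt\kappa\ln\frac1q\Big\rceil,\qquad\lambda_r=q^{(r-3)_+}.
\end{gather*}
The absolute constants $\sigma,C_1,C_2$ are fixed, in this order, in the proofs. A stage aims to shrink the error by the factor $q$. We chose $q$ so small that the two calls to $\Safe$ cost at most a constant times as much as the solver. For this reason the slow gossip delays convergence without lowering its rate. Each message contains at most three vectors. Each node stores $O(1)$ vectors and one number per neighbor, and evaluates at most one gradient per round.

\begin{algorithm}[t]
\caption{Ledger-GT (run by all nodes that are present)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $a_j=\hat x_j=x^0$, $s_j=0$.
\FOR{stages $r=0,1,2,\dots$}
\STATE \textit{// solve (in stage $0$, wait for the same number of rounds instead)}
\STATE $x\leftarrow a$;\quad $z\leftarrow a$;\quad $u\leftarrow s$
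\FOR{$N$ iterations}
\STATE $y\leftarrow(x+\theta z)/(1+\theta)$;\quad $g_j\leftarrow\nabla f_j(y_j)-u_j$
\STATE apply $\Mix_h(\cdot,\sigma)$ in parallel to $y-\alpha g$, to $(1-\theta)z+\theta y-\frac\alpha\theta g$ and to $g$; call the results $x$, $z$ and $g'$
\STATE $u_j\leftarrow\nabla f_j(y_j)-g'_j$
\ENDFOR
\STATE $a\leftarrow\Safe(x,\delta)$
\STATE \textit{// update the ledger}
\STATE $p_j\leftarrow$ projection of $\nabla f_j(a_j)$ onto the ball of radius $\zeta$ around $0$
\STATE $s\leftarrow p-\Safe(p-s,\delta)$
\STATE \textit{// update the output}
\STATE $\hat x_j\leftarrow$ projection of $a_j$ onto the ball of radius $C_2R\lambda_r$ around $\hat x_j$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Analysis and Main Theoretical Results}\label{sec:main}

\subsection{The error of Ledger-GT}

Let $\hat x_j^T$ and $a_j^T$ be the values at the end of the last stage completed by round $T$, or $x^0$ if there is no such stage.

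\begin{theorem}[Upper bound; proof in App.~\ref{app:main}]\label{thm:main}
Let Assumptions~\ref{as:fun}--\ref{as:calm} hold, and put
\[
\varepsilon(t)=R\exp\Big(-\frac{c\,(t-\tmix)_+}{\tau\sqrt\kappa}\Big),\qquad\tmix=C\chi\ln2n .
\]
For every $T\ge0$ and every $j\in V^T$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\norm{\hat x_j^T-\xs}\le\frac CK\sum_{m=1}^K\varepsilon(t_m\wedge T).
\end{equation}
If moreover $1\le k<K$ and $T\ge t_k$, then the anchors satisfy
\begin{equation}\label{eq:few}
\norm{a_j^T-\xs}\le C\varepsilon(T-t_k)+C\min\Big\{\frac\kappa n\sum_{m=1}^k\varepsilon(t_m),\ \frac{k\zeta}{n\mu}\Big\}.
\end{equation}
\end{theorem}

In \eqref{eq:main}, each of the first $K$ departures costs a fraction $1/K\asymp\min\{1,\kappa/n\}$ of the error level at the time it occurs. Later departures cost nothing. For $k=0$ the bound is $C\varepsilon(T)$.

\begin{remark}[Comparison with Legacy-GT]
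Inequality \eqref{eq:few} covers the range of $k$ treated in \cite{km} and has the shape of \eqref{eq:km}. Its first branch decays on the time scale $\tau\sqrt\kappa$ instead of $\hat\kappa\chi^2$. Its second branch is the error of forgetting, which Corollary~1 of \cite{km} also attains. Our $R$ is defined through function values, and $R=\max\{\sqrt\kappa\norm{x^0-\xs},\zeta/L\}$ is always admissible. The factor $\sqrt\kappa$ is at most $\sqrt{n+1}$ when $1\le k<K$, and it takes the place of the $\sqrt n$ in \eqref{eq:km}. If the true condition number is close to $1$, the prefactor $\kappa-1$ of Legacy-GT is smaller than ours. That gain cannot hold for all schedules of silent failures: even for $\kappa=1$, nothing is known about a node that fails before round~$1$.
\end{remark}

\subsection{A lower bound for every schedule}

By a \emph{first-order method} we mean any deterministic protocol of the following kind. Between two exchanges, node $j$ evaluates $(f_j,\nabla f_j)$ at finitely many adaptively chosen points. In an exchange, it sends arbitrary messages to its neighbors. Each round has one exchange. An extra exchange is allowed before the first round and after every round, so that leaving nodes can pass on everything they know. The protocol may depend on all the graphs and on the schedule.

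\begin{theorem}[Lower bound; proof in App.~\ref{app:lower}]\label{thm:lower}
Let $\kappa\ge3$, $\chi\ge2$, $n\ge\sqrt\chi$, $R>0$ and $\zeta=LR$. For any $t_1\le\dots\le t_k$ with $k<n$ there is a network that satisfies Assumptions~\ref{as:net}--\ref{as:calm} with $h=\lfloor\sqrt\chi\rfloor$ and has the following property. For every first-order method, every $T\ge0$ and every $j\in V^T$, there are quadratic functions on $\ell_2$ satisfying Assumption~\ref{as:fun} for which the output $\hat x_j^T$ of node $j$ after round $T$ obeys
\begin{equation}\label{eq:lower}
\norm{\hat x_j^T-\xs}\ge\frac{cR}K\sum_{m=1}^K\exp\Big(-\frac{C\,(t_m\wedge T)}{\sqrt{\kappa\chi}}\Big).
\end{equation}
\end{theorem}

Suppose that $\tau=O(\sqrt\chi)$, and that either $t_1\wedge T\ge2\tmix$ or $\kappa\ge\chi\ln^22n$. Then \eqref{eq:main} and \eqref{eq:lower} differ only in the absolute constants in front and in the exponent. Theorem~\ref{thm:lower} also applies to memories that depend on the whole trajectory, the case left open in \cite{km}.

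\section{Conclusion}

Up to constants and an initial delay, the worst-case error under permanent failures is an average over the first $K$ departure times. Farewell messages and advance notice do not improve it, because a zero-sum ledger already stores what the survivors need.

Some gaps remain. The lower bound does not show that the delay $\tmix$ is necessary, and it is proved for deterministic methods in infinite dimension. If the survivors are rewired much more often than once in $\sqrt\chi$ rounds, our upper bound has $\tau\gg\sqrt\chi$ and we do not claim that it is optimal. We have not optimized the constants or tested the method numerically.

\clearpage
\appendix

\section{Proofs for Sections~\ref{sec:algo} and~\ref{sec:main}}

\subsection{Elementary facts}\label{app:facts}

Up to round $t_K$ at least $n/2$ nodes are present, by \eqref{eq:K}. In App.~\ref{app:facts}--\ref{app:stage} all node sets have at least this size.

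Both $|\cdot|$ and $\diam$ are seminorms, and neither increases when nodes are removed. We have $|v|^2\le\frac1n\sum_j\norm{v_j}^2$ and $|v|\le\diam v\le\sqrt{2n}\,|v|$. Let $V'\subseteq V$ and $|V\setminus V'|=\pi n$. Then $\avg_{V'}v-\bar v=-\frac1{|V'|}\sum_{j\in V\setminus V'}(v_j-\bar v)$, so
\begin{equation}\label{eq:restrict}
\norm{\avg_{V'}v-\avg_Vv}\le\min\{2\sqrt\pi\,|v|,\ 2\pi\diam v\}.
\end{equation}

Let $D_j(v,y)=f_j(v)-f_j(y)-\inner{\nabla f_j(y)}{v-y}$ be the Bregman divergence of $f_j$. We use the standard bounds \cite{nesterov}
\begin{equation}\label{eq:breg}
\tfrac\mu2\norm{v-y}^2\le D_j(v,y)\le\tfrac L2\norm{v-y}^2,\qquad
\norm{\nabla f_j(v)-\nabla f_j(y)}^2\le2LD_j(v,y).
\end{equation}
For a $\mu$-strongly convex and $L$-smooth $H$, let $x_H$ be its minimizer and put $\gap_H(v)=\sqrt{H(v)-H(x_H)}$. Since $\norm{\nabla H}\le\sqrt{2L}\gap_H$, the function $\gap_H$ is $\sqrt{L/2}$-Lipschitz. Let $H'$ be another such function, whose Bregman divergence is at most $\rho\ge1$ times that of $H$. Then
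\begin{equation}\label{eq:transfer}
\gap_{H'}(v)\le\sqrt\rho\,\gap_H(v)+\frac{\norm{\nabla H'(x_H)}}{\sqrt{2\mu}},\qquad
\norm{x_{H'}-x_H}\le\frac{\norm{\nabla H'(x_H)}}\mu .
\end{equation}
The second bound follows from strong convexity. For the first, put $w=\nabla H'(x_H)$ and add the inequalities $H'(v)-H'(x_H)\le\rho\gap_H(v)^2+\norm w\norm{v-x_H}$ and $H'(x_H)-\min H'\le\norm w^2/(2\mu)$. Then use $\norm{v-x_H}\le\sqrt{2/\mu}\,\gap_H(v)$.

\subsection{Proof of Lemma~\ref{lem:avg} (averaging)}\label{app:avg}

For the analysis, let each departed node continue to run \eqref{eq:window} as an isolated node. This extended process preserves the sum of the values and commutes with adding a common vector to all of them.

\emph{One window.} Consider the nodes present just before the window. Normalize their input to have mean zero and Euclidean norm one. The functions $\varphi_i(v)=\frac12\inner v{\mathcal L_iv}$ are convex, $2$-smooth and nonincreasing in $i$. Put $\gamma_i=i/4$ and $A_i=\sum_{l\le i}\gamma_l=i(i+1)/8$, so that $2\gamma_i^2\le A_i$. With $\mathsf g=\mathcal L_i\mathsf y_i$ we have $\mathsf x_i=\mathsf y_i-\gamma_i^2\mathsf g/A_i$. Smoothness, followed by convexity at the points $\mathsf x_{i-1}$ and $0$, gives
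\[
A_i\varphi_i(\mathsf x_i)\le A_i\varphi_i(\mathsf y_i)-\tfrac{\gamma_i^2}2\norm{\mathsf g}^2
\le A_{i-1}\varphi_i(\mathsf x_{i-1})+\gamma_i\inner{\mathsf g}{\mathsf z_{i-1}}-\tfrac{\gamma_i^2}2\norm{\mathsf g}^2 .
\]
The last two terms add up to $\frac12\norm{\mathsf z_{i-1}}^2-\frac12\norm{\mathsf z_i}^2$. Summing over the rounds yields
\begin{equation}\label{eq:energy}
2A_i\varphi_i(\mathsf x_i)+\norm{\mathsf z_i}^2\le1 .
\end{equation}
Since $\mathsf x_h=\sum_i\gamma_i\mathsf z_i/A_h$, no window increases $|\cdot|$.

Now let the window be calm, and let $S$ be the node set of its last round. Let $d_i$ be the Euclidean distance from the restriction of $\mathsf x_i$ to $S$ to the constant families. By \eqref{eq:gap}, $2\varphi_i(\mathsf x_i)\ge d_i^2/\chi$. For $i\ge h/2$ we have $A_i\ge A_h/4\ge h^2/32$. If $d_i\le\frac12$ for one such $i$, then $A_h\mathsf x_h=A_i\mathsf x_i+\sum_{l>i}\gamma_l\mathsf z_l$ gives $d_h\le\frac78$. Otherwise \eqref{eq:energy} gives $\norm{\mathsf z_i}^2\le1-h^2/(128\chi)$ for all $i\ge h/2$, and these indices carry at least half of the weight in $\mathsf x_h$. As $h^2\le\chi$, in both cases $d_h^2\le1-h^2/(256\chi)$.

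\emph{Part (i).} At least half of the windows are calm, which gives $|v'|\le\delta|v|$. The argument for \eqref{eq:energy} also applies with all isolated nodes included. So the extended output $\tilde v$ has mean $\bar v$ and $|\tilde v|\le|v|$. Now apply \eqref{eq:restrict} to $\tilde v$.

\emph{Part (ii).} Windows of length one are calm, so (i) applies to both calls. It gives $\diam v'\le\sqrt{2n}\,|v'|\le\delta|v|$ and $\norm{\bar v'-\bar v}\le3|v|$. The first call only forms convex combinations, so its extended output has diameter at most $\diam v$. The extended output $\tilde v$ of the second call has $|\tilde v|\le|v|/\sqrt{2n}$, so its diameter is also at most $\diam v$. Apply the second bound in \eqref{eq:restrict} to each call and add. \hfill$\blacksquare$

\subsection{The solver under departures}\label{app:solver}

For a solver state $(x,z,u)$ on a node set $V$, define
\begin{gather*}
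H(v)=\avg_V\big(f_j(v)-\inner{u_j}v\big),\qquad E=\gap_H(\bar x)^2+\tfrac\mu2\norm{\bar z-x_H}^2,\\
U=L(|x|+\theta|z|)^2,\qquad W=\tfrac1L\big|(\nabla f_j(\bar x)-u_j)_j\big|^2,\qquad\Phi=E+4U+\tfrac1{48}W .
\end{gather*}
A subscript $i$ refers to the state after $i$ iterations.

\begin{lemma}[Solver]\label{lem:solver}
There is an absolute $\sigma\in(0,\frac12]$ with the following property. If $N$ iterations end by round $t_K$ and $\omega n/\kappa$ nodes are lost during them, then
\[
\Phi_N\le Ce^{-\theta N}\Phi_0,\qquad
\norm{\nabla H_N(\xs)}\le C\norm{\nabla H_0(\xs)}+C\sqrt{\mu\omega\Phi_0}.
\]
\end{lemma}

\textbf{Proof.} Consider one iteration, in which $\pi n$ nodes are lost, and mark the new quantities with $+$. By \eqref{eq:K}, $\kappa\pi\le\omega\le\frac32$. Note that $\theta^2=\mu\alpha$ and $\theta<\frac12$. Put
\[
B(v)=\avg_VD_j(v,y_j),\qquad G=B(\bar x)+\tfrac1L\norm{\bar g}^2,\qquad P=G+U+W .
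\]
The function $\ell=H-B$ is affine with gradient $\bar g$. Since $L|y|^2\le U$, \eqref{eq:breg} gives
\begin{equation}\label{eq:B}
\tfrac\mu2\norm{v-\bar y}^2\le B(v)\le\tfrac L2\norm{v-\bar y}^2+U .
\end{equation}
The points $\bar x,\bar z,\bar y$ lie within $\sqrt{2E/\mu}$ of $x_H$. Hence $\norm{\bar x-\bar y}\le\theta\norm{\bar x-\bar z}\le2\sqrt{E/L}$ and $B(\bar x)\le2E+U$. Also $\norm{\bar g}\le\norm{\nabla H(\bar x)}+\sqrt{2LB(\bar x)}$. Therefore $P\le C\Phi$.

\emph{Step 1: the averaged step.} Let $w=(1-\theta)\bar z+\theta\bar y$, $x^\circ=\bar y-\alpha\bar g$ and $z^\circ=w-\frac\alpha\theta\bar g$. Put $E^\circ=\gap_H(x^\circ)^2+\frac\mu2\norm{z^\circ-x_H}^2$. By \eqref{eq:B} and convexity of the squared norm,
\begin{align*}
H(x^\circ)&\le\ell(\bar y)-\tfrac{3\alpha}4\norm{\bar g}^2+U,\\
\tfrac\mu2\norm{z^\circ-x_H}^2&\le\tfrac{(1-\theta)\mu}2\norm{\bar z-x_H}^2+\theta B(x_H)-\theta\inner{\bar g}{w-x_H}+\tfrac\alpha2\norm{\bar g}^2 .
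\end{align*}
We have $\bar y-\theta(w-x_H)=(1-\theta)\bar x+\theta x_H$, and therefore $\ell(\bar y)-\theta\inner{\bar g}{w-x_H}=(1-\theta)\ell(\bar x)+\theta\ell(x_H)$. Add the two inequalities and substitute $\ell=H-B$ to get
\begin{equation}\label{eq:ideal}
E^\circ\le(1-\theta)\big(E-B(\bar x)\big)-\tfrac\alpha4\norm{\bar g}^2+U\le(1-\theta)E-\tfrac18G+U .
\end{equation}

\emph{Step 2: disagreement.} By \eqref{eq:breg}, $|g|\le\sqrt{LW}+\sqrt{2LB(\bar x)}\le C\sqrt{LP}$. Hence
\[
|y-\alpha g|+\theta\big|(1-\theta)z+\theta y-\tfrac\alpha\theta g\big|\le C\sqrt{P/L},
\]
and Lemma~\ref{lem:avg}(i) gives
\begin{equation}\label{eq:shift}
U^+\le C\sigma^2P,\qquad\norm{\bar x^+-x^\circ}+\theta\norm{\bar z^+-z^\circ}\le C\sqrt{\pi P/L}.
\end{equation}
From $\nabla f_j(\bar x^+)-u_j^+=\nabla f_j(\bar x^+)-\nabla f_j(y_j)+g_j'$ we obtain
\[
\sqrt{LW^+}\le L\norm{\bar x^+-\bar y}+L|y|+\sigma|g|,\quad\text{so}\quad
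W^+\le3(G+U)+C(\sigma^2+\pi)P .
\]
Together with \eqref{eq:ideal} and $\theta<\frac12$, this gives
\begin{equation}\label{eq:descent}
E^\circ+4U^++\tfrac1{48}W^+\le(1-\theta)\Phi-\tfrac1{96}P+C(\sigma^2+\pi)P .
\end{equation}
No constant so far depends on $\sigma$. Fix $\sigma$ so that $C\sigma^2\le\frac1{192}$ in \eqref{eq:descent}.

\emph{Step 3: the change of objective.} For every point $v$,
\[
\nabla H(v)=\bar g+\avg_V\big(\nabla f_j(v)-\nabla f_j(y_j)\big).
\]
The same formula holds for $\nabla H^+(v)$ with $g'$ and $V^+$ in place of $g$ and $V$. Split the family being averaged into $\nabla f_j(v)-\nabla f_j(\bar y)$, which has diameter at most $2L\norm{v-\bar y}$, and $\nabla f_j(\bar y)-\nabla f_j(y_j)$, whose seminorm $|\cdot|$ is at most $L|y|$. Then \eqref{eq:restrict} and Lemma~\ref{lem:avg}(i) give
\begin{equation}\label{eq:tilt}
\norm{\nabla H^+(v)-\nabla H(v)}\le C\sqrt{\pi LP}+4\pi L\norm{v-\bar y}.
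\end{equation}
The Bregman divergence of $H^+$ is at most $|V|/|V^+|\le1+2\pi$ times that of $H$. Use \eqref{eq:transfer}, the Lipschitz bound for $\gap_H$ together with \eqref{eq:shift}, and then \eqref{eq:tilt} at $v=x_H$. As $E^\circ\le\Phi$, we get
\[
\sqrt{E^+}\le(1+\pi)\big(\sqrt{E^\circ}+C\sqrt{\pi P}\big)+\frac{\norm{\nabla H^+(x_H)}}{\sqrt\mu}
\le\sqrt{E^\circ}+C\sqrt{\kappa\pi P}+C\kappa\pi\sqrt\Phi .
\]
Square this, and use $P\le C\Phi$ and Young's inequality. The result is $E^+\le E^\circ+\frac1{384}P+C\kappa\pi\Phi$. With \eqref{eq:descent} it follows that
\[
\Phi^+\le(1-\theta+C\kappa\pi)\Phi-\tfrac1{384}P .
\]

\emph{Step 4: summation.} The numbers $\kappa\pi_i$ add up to $\omega\le\frac32$. Hence $\Phi_i\le Ce^{-\theta i}\Phi_0$ and $\sum_iP_i\le C\Phi_0$. Next apply \eqref{eq:tilt} at $v=\xs$, where $\norm{\xs-\bar y}\le\sqrt{2E/\mu}+\norm{\nabla H(\xs)}/\mu$:
\[
\norm{\nabla H_{i+1}(\xs)}\le(1+4\kappa\pi_i)\norm{\nabla H_i(\xs)}+C\sqrt\mu\big(\sqrt{\kappa\pi_iP_i}+\kappa\pi_i\sqrt{\Phi_i}\big).
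\]
The factors $1+4\kappa\pi_i$ have product at most $e^6$. By the Cauchy--Schwarz inequality, the additive terms have sum at most $C\sqrt{\mu\omega\Phi_0}$. \hfill$\blacksquare$

\subsection{One stage}\label{app:stage}

For anchors and a ledger on a node set $V$, put $\xi_j=s_j-\nabla f_j(\xs)$ and $\Gamma_V(v)=\frac1n\sum_{j\in V}D_j(v,\xs)$. We measure the current error by $X=X^a+X^s$ and the bias stored in the ledger by $b$, where
\[
X^a=\max_{j\in V}\sqrt{\frac{\Gamma_V(a_j)}\mu}+\sqrt\kappa\diam a,\qquad
X^s=\frac{|\xi|}{\sqrt{\mu L}}+\frac{\diam\xi}L,\qquad b=\frac{\norm{\bar\xi}}\mu .
\]
Neither $X^a$ nor $X^s$ increases when nodes are removed, and $\norm{a_j-\xs}\le2X^a$. Let $X_r,b_r$ be the values at the start of stage $r$. Let $\omega_r$ be $\kappa/n$ times the number of nodes lost in that stage.

\begin{lemma}[Stage recursion]\label{lem:stage}
For a suitable absolute $C_1$, the following holds for the stages that end by round $t_K$. Stage $0$ gives $X_1\le CR$ and $b_1\le C\omega_0\zeta/L$. Stage $r\ge1$ gives
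\[
X_{r+1}\le\big(\tfrac q2+C\sqrt{\omega_r}\big)X_r+Cb_r,\qquad
b_{r+1}\le b_r+C\omega_r\min\big\{X_r+b_r,\ \tfrac\zeta L\big\}.
\]
\end{lemma}

\textbf{Proof.} We drop the index $r$ and put $\pi=\omega/\kappa$. Let $\tilde X$ be the value of $X^a$ when the ledger update begins. In stage $0$ we have $\tilde X\le R$, because $\Gamma_{V^0}(x^0)=(F(x^0)-F(\xs))/n$.

\emph{Step 1: the new anchors, for $r\ge1$.} The function $H_V^\star=\avg_VD_j(\cdot,\xs)$ has minimum $0$ at $\xs$, and $\Gamma_V\le H_V^\star\le2\Gamma_V$. It differs from the solver's objective $H$ on the same node set by an affine function with gradient $\pm\nabla H(\xs)$. At the start $\nabla H_0(\xs)=-\bar\xi$, so \eqref{eq:transfer} and convexity of $\Gamma_V$ give
\[
E_0\le2\gap_{H_0}(\bar a)^2\le C\mu(X+b)^2 .
\]
Also $U_0\le4L(\diam a)^2$, and $W_0\le4\Gamma_V(\bar a)+2|\xi|^2/L$ by \eqref{eq:breg}. Thus $\Phi_0\le C\mu(X+b)^2$.

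Let $V'$ be the node set after the $N$ iterations. Applying \eqref{eq:transfer} in the other direction gives
\[
\sqrt{\Gamma_{V'}(\bar x_N)}\le\sqrt{\Phi_N}+\norm{\nabla H_N(\xs)}/\sqrt{2\mu}.
\]
By Lemma~\ref{lem:avg}(ii), every new anchor lies within $4|x_N|\le4\sqrt{\Phi_N/L}$ of $\bar x_N$. Since $\sqrt{\Gamma_{V'}}$ is $\sqrt{L/2}$-Lipschitz, Lemma~\ref{lem:solver} yields
\begin{equation}\label{eq:tildeX}
\tilde X\le C\big(e^{-\theta N/2}+\sqrt\omega\big)X+Cb .
\end{equation}

\emph{Step 2: the spread of the new ledger.} Put $\eta_j=p_j-\nabla f_j(\xs)$. The ball used to define $p_j$ contains $\nabla f_j(\xs)$, so $\norm{\eta_j}\le\min\{2\zeta,\norm{\nabla f_j(a_j)-\nabla f_j(\xs)}\}$. On the current node set $V''$ this gives
\[
\diam\eta\le4\min\{\zeta,L\tilde X\},\qquad
|\eta|\le\sqrt{2L\Gamma_{V''}(\bar a)}+L\diam a\le2\sqrt{\mu L}\,\tilde X .
\]
The update reads $\xi^+=\eta-\Safe(\eta-\xi,\delta)$. By Lemma~\ref{lem:avg}(ii), its second term has diameter at most $\delta(|\eta|+|\xi|)$. Hence
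\[
X^+\le C\tilde X+2\delta|\xi|/\sqrt{\mu L}.
\]
In stage $0$ we have $|\xi|\le\zeta\le LR$, so $X^+\le CR$. In a later stage the last term is at most $qX/4$. Insert \eqref{eq:tildeX}, and choose $C_1$ so large that the resulting coefficient $Ce^{-\theta N/2}$ is at most $q/4$. This is possible because $q\le1/e$, and it proves the bound on $X_{r+1}$.

\emph{Step 3: the mean of the new ledger.} If no node were lost, $\bar\xi$ would not change. Losses before the update move it by at most $2\pi\diam\xi$, by \eqref{eq:restrict}. Losses during the update move the mean of $\eta$ by at most $2\pi\diam\eta$. By Lemma~\ref{lem:avg}(ii), they move the mean of the second term by at most $2\pi\diam(\eta-\xi)$. So
\[
b^+\le b+4\omega(\diam\xi+\diam\eta)/L .
\]
For $r\ge1$ the increment is at most $C\omega(X+b)$, by \eqref{eq:tildeX}. Moreover $\diam\xi\le2\zeta$ initially, and $\diam\xi^+\le4\zeta+\frac18(4\zeta+\diam\xi)$. So $\diam\xi\le6\zeta$ at all times, and in every stage the increment is at most $40\omega\zeta/L$. Finally $b_0=0$, because $\nabla F(\xs)=0$. \hfill$\blacksquare$

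\subsection{Proof of Theorem~\ref{thm:main} (upper bound)}\label{app:main}

\emph{Step 1: stages and rounds.} By the choice of $q$, a stage has $\mathcal T\le C_3\tau\sqrt\kappa\ln\frac1q$ rounds, for an absolute $C_3$. Put $r(t)=\lfloor t/\mathcal T\rfloor$. The $m$-th leaving node first misses round $t_m+1$, so it is lost in stage $r(t_m)$. We have $\lambda_{r(t)}\le1$ and
\[
\ln\frac1{\lambda_{r(t)}}\ge\Big(\frac t{\mathcal T}-4\Big)\ln\frac1q\ge\frac{t-4C_3\chi\ln2n}{C_3\tau\sqrt\kappa}-4 .
\]
With $c=1/C_3$ and $\tmix=4C_3\chi\ln2n$, this gives
\begin{equation}\label{eq:clock}
R\lambda_{r(t)}\le e^4\varepsilon(t).
\end{equation}
Let $r^\circ=r(t_K\wedge T)$ and $\Lambda_r=\sum_{i<r}\omega_i\lambda_i$. Lemma~\ref{lem:stage} applies to all stages $r<r^\circ$, and $\sum_{r<r^\circ}\omega_r\le\frac32$.

\emph{Step 2: the anchors.} Let $1\le r\le r^\circ$. Write $\rho_i=\frac q2+C_4\sqrt{\omega_i}$ for the factor in Lemma~\ref{lem:stage}, and put $\Pi_r=\rho_1\cdots\rho_{r-1}$ and $\beta_r=\max_{i\le r}b_i$. Since $\rho_i\le\frac12(1+2C_4^2\omega_i)$, any product of $l$ consecutive factors is at most $C2^{-l}$. Unrolling the first recursion therefore gives
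\begin{equation}\label{eq:unroll}
X_r\le C(\Pi_rR+\beta_r).
\end{equation}
The second recursion now gives $\beta_{i+1}\le(1+C\omega_i)\beta_i+C\omega_i\Pi_iR$. As $b_1\le C\omega_0R$, we obtain
\begin{equation}\label{eq:beta}
\beta_r\le CR\Big(\omega_0+\sum_{1\le i<r}\omega_i\Pi_i\Big).
\end{equation}

We claim that $\Pi_r\le C(\lambda_r+\Lambda_r)$; this step removes the square roots. If $\rho_i\le q$ for all $2\le i<r$, then $\Pi_r\le C\lambda_r$. Otherwise let $i\ge2$ be the first index with $\rho_i>q$. Then $q/2<C_4\sqrt{\omega_i}$, and so
\[
\rho_{i-1}\rho_i\le2C_4^2\big(\sqrt{\omega_i}+\sqrt{\omega_{i-1}}\big)\sqrt{\omega_i}\le C(\omega_{i-1}+\omega_i).
\]
The earlier factors have product at most $C\lambda_i$, and the later ones at most $C$. Hence $\Pi_r\le C\lambda_i(\omega_{i-1}+\omega_i)\le C\Lambda_r$, which proves the claim.

By the claim and \eqref{eq:beta}, $\beta_r\le CR\Lambda_r$. Let a superscript $(r)$ denote values at the start of stage $r$. By \eqref{eq:unroll} there is an absolute $C_5\ge1$ with
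\begin{equation}\label{eq:anchor}
\norm{a_j^{(r)}-\xs}\le C_5R(\lambda_r+\Lambda_r)\qquad(0\le r\le r^\circ).
\end{equation}
The case $r=0$ holds because $\norm{x^0-\xs}\le R$. The anchors do not depend on $C_2$, so we may now set $C_2=4C_5$.

\emph{Step 3: the output.} Fix $j\in V^T$. Let $i<r^\circ$ be the first stage after which $\hat x_j\ne a_j$, or let $i=r^\circ$ if there is none. Then $\hat x_j^{(i)}=a_j^{(i)}$. Whatever happens later, including after round $t_K$, the output moves in total by at most $C_2R\sum_{l\ge i}\lambda_l\le5C_2R\lambda_i$. So its error is at most $CR(\lambda_i+\Lambda_i)$. If $i<r^\circ$, the projection was active in stage $i$, and \eqref{eq:anchor} gives
\[
4C_5R\lambda_i<\norm{a_j^{(i+1)}-a_j^{(i)}}\le2C_5R(\lambda_i+\Lambda_{r^\circ}),
\]
that is, $\lambda_i<\Lambda_{r^\circ}$. In both cases \eqref{eq:clock} yields
\[
\norm{\hat x_j^T-\xs}\le CR(\lambda_{r^\circ}+\Lambda_{r^\circ})
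\le C\varepsilon(t_K\wedge T)+\frac{C\kappa}n\sum_{m<K}\varepsilon(t_m\wedge T).
\]
The number $\varepsilon(t_K\wedge T)$ is the smallest term of the sum in \eqref{eq:main}, so it is at most their average. The last sum is empty if $K=1$, and $\kappa/n\le3/K$ if $K\ge2$. This proves \eqref{eq:main}.

\emph{Step 4: few departures.} If $k<K$, then $r^\circ=r(T)$, and \eqref{eq:anchor} gives the first branch of \eqref{eq:few}. For the second branch, Lemma~\ref{lem:stage} gives $\beta_r\le Ck\zeta/(n\mu)$. We have $\rho_i\le q$ for $i>r(t_k)$, and $r(T)-r(t_k)\ge r(T-t_k)$. So $\Pi_{r(T)}\le C\lambda_{r(T-t_k)}$. Now apply \eqref{eq:unroll} and \eqref{eq:clock}. If $r(T)=0$, then \eqref{eq:clock} alone suffices. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower} (lower bound)}\label{app:lower}

We split a variant of Nesterov's quadratic chain \cite{nesterov} between two distant groups, as in \cite{scaman}, and use a resisting oracle \cite{ny}. As in \cite{km}, we compare two instances that differ in the curvature of the leaving nodes. Here the difference is placed in directions that these nodes never queried.

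\emph{Step 1: the network.} Nodes leave in the order $n,n-1,\dots$. Up to round $t_K$, a departure only deletes a node and its edges. After that round any connected graphs will do. We also specify disjoint sets $A,B$, of at least $n/12$ nodes each, at distance $D\ge\sqrt\chi/60$ in the initial graph.

If $\chi<1600$, take the complete graph with weights $1/n$, split the nodes evenly into $A$ and $B$, and let $D=1$. Then \eqref{eq:gap} holds because $|V^t|\ge n/2$ and $\chi\ge2$.

Otherwise let $M=\lfloor\sqrt\chi/10\rfloor\ge4$, and place node $j$ in layer $j\bmod M$. Arrange the layers along a path, and join nodes in equal or adjacent layers with weight $M/(6n)$. Up to round $t_K$ every layer has between $n/(4M)$ and $2n/M$ nodes, so the weights at a node sum to at most $1$. Given $v$, let $Y_1$ be the sum of squared deviations from the layer means. Let $Y_2$ be the sum of squared differences between adjacent layer means. The left side of \eqref{eq:gap} is at least $Y_1/24+nY_2/(96M)$, while $\sum_j\norm{v_j-\bar v}^2\le Y_1+nMY_2$. Since $96M^2\le\chi$, \eqref{eq:gap} holds. Let $A$ and $B$ consist of the first and the last $\lfloor M/3\rfloor$ layers. Their sizes are at least $\frac M6\cdot\frac n{2M}$, and their distance is at least $M/3$.

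\emph{Step 2: two instances.} Fix $m\le K$, and put
\[
t=t_m\wedge T,\qquad J=\{n-m+1,\dots,n\},\qquad I=\Big\lfloor\frac{2t+1}D\Big\rfloor+2 .
\]
Take $x^0=0$. Let $v_1,v_2,\dots$ be orthonormal vectors, chosen in Step~3, and write $x_i=\inner{v_i}x$. With $\nu=(L-\mu)/48$ and a number $\gamma>0$, define
\begin{align*}
f_j(x)&=\tfrac\mu2\norm x^2-\gamma x_1+\tfrac{n\nu\mathbf 1_{j\in A}}{2|A|}\sum_{i\text{ odd}}(x_i-x_{i+1})^2+\tfrac{n\nu\mathbf 1_{j\in B}}{2|B|}\sum_{i\text{ even}}(x_i-x_{i+1})^2,\\
f_j'(x)&=f_j(x)+\tfrac{n\mu\mathbf 1_{j\in J}}{4K}\sum_{i>I}x_i^2 .
\end{align*}
The chain terms add curvature at most $24\nu=(L-\mu)/2$. The last term adds at most $n\mu/(2K)\le(L-\mu)/2$. So all Hessians have spectrum in $[\mu,L]$.

Let $\xs$ and $x'$ minimize $F=\sum f_j$ and $F'=\sum f'_j$. Put $\vartheta=m/(2K)\le\frac12$ and
\[
Q=1+\frac{4\nu}\mu,\qquad Q'=1+\frac{4\nu}{\mu(1+\vartheta)},\qquad
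\varrho=\frac{\sqrt Q-1}{\sqrt Q+1},\qquad\varrho'=\frac{\sqrt{Q'}-1}{\sqrt{Q'}+1}.
\]
Note that $Q\ge\max\{7/6,\kappa/12\}$. For $i\ge2$, optimality of $\xs$ gives $\mu\xs_i+\nu(2\xs_i-\xs_{i-1}-\xs_{i+1})=0$. Square summability then forces $\xs_i=\xs_1\varrho^{i-1}$, since $\nu(1-\varrho)^2=\mu\varrho$. In the same way, $x'_i=x'_I\varrho'^{\,i-I}$ for $i\ge I$.

Choose $\gamma$ so that $\norm{\xs}=R/\sqrt2$. This choice does not depend on the $v_i$. Then
\[
F(0)-F(\xs)=\tfrac n2\big(\mu+\nu(1-\varrho)^2\big)\norm{\xs}^2\le\tfrac{n\mu}2R^2 .
\]
The same bound holds for $F'$, because $F'\ge F$ and $F'(0)=F(0)$. In particular $\norm{x'}\le R$. All nodes have the same linear term. So in each instance, the local gradient at the minimizer is the difference between the local and the average Hessian, applied to the minimizer. Its norm is at most $LR$, and both instances satisfy Assumption~\ref{as:fun}.

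The sine of the angle between the sequences $(\varrho^i)_{i\ge0}$ and $(\varrho'^{\,i})_{i\ge0}$ equals
\[
\frac{\varrho-\varrho'}{1-\varrho\varrho'}=\frac{\sqrt Q-\sqrt{Q'}}{\sqrt Q+\sqrt{Q'}}\ge\frac{Q-Q'}{4Q}=\frac{(Q-1)\vartheta}{4Q(1+\vartheta)}\ge\frac\vartheta{42}.
\]
Restrict both minimizers to the coordinates $i\ge I$. Using $\ln\frac1\varrho\le\frac2{\sqrt Q-1}\le\frac C{\sqrt\kappa}$ and $I-1\le2t/D+2$, we get
\begin{equation}\label{eq:sep}
\norm{\xs-x'}\ge\frac\vartheta{42}\,\varrho^{I-1}\frac R{\sqrt2}\ge\frac{cmR}K\exp\Big(-\frac{Ct}{\sqrt{\kappa\chi}}\Big).
\end{equation}

\emph{Step 3: the instances cannot be told apart.} We choose the $v_i$ so that, on the instance $(f_j)$, every query made by the end of round $t$ is orthogonal to all $v_i$ with $i>I$. Up to that moment there are at most $2t+1$ exchanges. They separate computation slots numbered $0,\dots,2t+1$. Group these slots into at most $I-1$ phases, each of at most $D$ consecutive slots. Within one phase, no chain of messages connects $A$ and $B$.

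Fix $v_1$ arbitrarily. Suppose that $v_1,\dots,v_i$ are fixed when phase $i$ begins. Each later vector will be chosen orthogonal to the previous vectors and to all queries simulated before it is chosen. Call $A$ \emph{active} if $i$ is odd, and call $B$ active if $i$ is even.

First simulate all queries of the phase that no chain of messages connects to an earlier computation of the active group in this phase, leaving out the active group's own queries. These include all queries of the other group. They will be orthogonal to $v_{i+1},v_{i+2},\dots$, and only the active group has the term $(x_i-x_{i+1})^2$. So their answers are determined by $v_1,\dots,v_i$. Next choose $v_{i+1}$, and simulate the remaining queries of the phase. These will be orthogonal to $v_{i+2},v_{i+3},\dots$, and they come from nodes without the term $(x_{i+1}-x_{i+2})^2$. So their answers are determined by $v_1,\dots,v_{i+1}$. After the last phase, choose all remaining vectors orthogonal to the finitely many queries made so far.

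The values and gradients of $f_j$ and $f_j'$ agree at all these queries. If $t<T$, the nodes of $J$ have left by the end of round $t$, and all other nodes have $f'_j=f_j$. Hence the output after round $T$ is the same on both instances. On one of them the error is at least half of \eqref{eq:sep}.

\emph{Step 4: the choice of $m$.} Put $\epsilon_m=\exp(-C(t_m\wedge T)/\sqrt{\kappa\chi})\le1$, with $C$ as in \eqref{eq:sep}. Choose $m\le K$ to maximize $m\epsilon_m$, and call the maximum $Z$. For this $m$ the error is at least $cRZ/K$. On the other hand,
\[
\sum_{m=1}^K\epsilon_m^2\le\sum_{m\ge1}\min\Big\{1,\frac{Z^2}{m^2}\Big\}\le\int_0^\infty\min\Big\{1,\frac{Z^2}{s^2}\Big\}\,ds=2Z .
\]
This proves \eqref{eq:lower}, with $2C$ in the exponent. \hfill$\blacksquare$

\end{document}
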